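# RESTORATION OF BINARY IMAGES UNDER LOCAL PRIOR INFORMATION: WINDOW ESTIMATORS AND THE CRITICAL DIMENSION FOR NOISE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restoration of binary images from Bernoulli noise when the image satisfies an arbitrary known system of constraints of bounded range. If the minimax risk is not smaller than some negative power of the number of pixels, then in every dimension estimators with polylogarithmic windows attain a lower bound built from independent blocks, up to a factor $1+o(1)$ and a vanishing change of the noise level. If the risk is smaller than every such power, we find its exact exponent. In the plane, the window and block bounds agree at the same noise level, up to a uniform additive error which tends to zero as the window grows. Hence planar minimax risks are equicontinuous in the noise level on compact subintervals of $(0,1/2)$. The proof also shows that stationary planar binary Markov fields are conditionally mixing. In dimensions three and higher equicontinuity fails: we construct position dependent constraints of bounded range for which the risk jumps, in the limit, from nearly zero to nearly the error rate of the raw data.

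*Mathematics Subject Classification.* Primary 62M40; secondary 62C20, 60K35.

*Key words and phrases.* Binary images, Bernoulli noise, minimax risk, window estimator, Markov random field, phase transition.

## 1. Introduction.

The accuracy with which a binary image can be restored depends on what is known about it in advance. Götze and Zalesky (1996) exhibited two extremes. For images with regular boundaries, averaging over a small window is minimax up to a logarithmic factor, and the lower bound comes from switching isolated pixels independently. For the class of half-squares the risk is exponentially small at every noise level. This suggests three questions about general prior information. Do small windows suffice? Do independent local changes account for the whole risk? Can restoration break down abruptly at a critical noise level?

For unrestricted classes of images, error correcting codes give the unfavorable answer each time. We consider the case in which the prior information is *local*. It consists of arbitrary constraints of bounded range, or of an arbitrary Markov random field prior as in Geman and Geman (1984) and Greig *et al.* (1989). No monotonicity, weak dependence or translation invariance is assumed.

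In Section 2 we answer the first two questions in all dimensions, allowing a small change of the noise level. The comparison has a small *relative* error, so it applies to every polynomial rate. For faster rates we determine the exponent. See Theorems 2.3 and 2.4 and Corollary 2.5.

The answer to the third question depends on the dimension. In Section 3 we prove that in the plane the risk cannot jump. In Section 4 we construct three-dimensional classes with an almost maximal jump. The reason is that the noise in a cube of side $L$ fluctuates on the scale $L^{d/2}$, while the boundary of the cube carries $O(L^{d-1})$ bits. All proofs are in Section 5.

Weissman *et al.* (2005) proved the asymptotic optimality of sliding windows for a fixed stationary source. El Alaoui and Montanari (2021) proved the optimality of local algorithms for Bayesian estimation on amenable graphs, for almost every level of side information. These results have additive errors and do not exclude jumps. Our Lemma 5.2 is a form of the perturbation argument used there and in Montanari (2008). Rebeschini and van Handel (2015) conjectured that a mixing Markov field observed in Bernoulli noise is conditionally mixing, and proved this for monotone fields. Corollary 3.3 proves it for all stationary fields in the plane.

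The comparison of $L^{d/2}$ with $L^{d-1}$ goes back to Imry and Ma (1975). For spin systems with independent disorder it was made rigorous by Aizenman and Wehr (1990), and quantitative, with an iterated logarithm like ours, by Dario *et al.* (2024). In restoration the disorder is the observed image. Its pixels are dependent, so those theorems do not apply.

## 2. Window estimators for local classes

Let $Q=\{0,\dots,N-1\}^d$ and $n=N^d$. Distances between pixels are taken in the maximum norm, and $B_r(z)$ denotes the set of pixels within distance $r$ of $z$. An image is an element $f\in\{0,1\}^Q$, and $f_A$ is its restriction to $A$. We observe

$$Y_z=f_z+\xi_z \pmod 2,\qquad z\in Q,$$

where the $\xi_z$ are independent Bernoulli variables with $\mathbf P\{\xi_z=1\}=p\in(0,1/2)$. An estimator $\hat f$ takes values in $[0,1]^Q$ and has risk

$$n^{-1}\,\mathbf E\sum_{z\in Q}|f_z-\hat f_z| .$$

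This is the expected fraction of misclassified pixels after randomized rounding. The minimax risk over a nonempty class $\mathcal F$ is denoted by $R(\mathcal F,p)$. The estimator $\hat f=Y$ shows that $R(\mathcal F,p)\le p$.

**Definition 2.1.** Let $k\ge1$ be an integer. A class is *$k$-local* if it consists of all images satisfying some family of constraints, each of which involves a set of pixels of diameter at most $k$. A random image $X$, or its law $\mu$, is *$k$-Markov* if for every finite $A$ the conditional law of $X_A$ given the other pixels depends only on those within distance $k$ of $A$.

The constraints may vary with the position. Examples are staircases, separated rectangles, unions of translates of a fixed shape, and images without isolated pixels.

An *$r$-window estimator* is one for which $\hat f_z$ depends only on $Y_{B_r(z)}$. The rule may depend on $z$, $p$ and the class. Let $W_r(\mathcal F,p)$ be the minimax risk among such estimators.

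**Definition 2.2.** An *$r$-block product* is a class $\prod_i\mathcal F_i$ with $\mathcal F_i\subset\{0,1\}^{C_i}$, where the sets $C_i$ partition $Q$ and have diameters at most $r$. The *block bound* $G_r(\mathcal F,p)$ is the largest minimax risk of an $r$-block product contained in $\mathcal F$.

The minimax risk of a block product is the sum of the contributions of its blocks. The lower bound of Götze and Zalesky uses blocks of one pixel. Clearly

$$G_r(\mathcal F,p)\le R(\mathcal F,p)\le W_r(\mathcal F,p). \tag{2.1}$$

There are Bayesian counterparts. For a binary variable $U$ and data $Z$, write $e(U\mid Z)=\mathbf E\min\{m,1-m\}$, where $m=\mathbf E(U\mid Z)$, for the Bayes error. For a vector $U$ we sum over the coordinates. If $X$ has law $\mu$, put

$$w_r(\mu,p)=\frac1n\sum_z e\big(X_z\mid Y_{B_r(z)}\big),\qquad g_r(\mu,p)=\frac1n\sum_z e\big(X_z\mid Y,\,X_{Q\setminus B_r(z)}\big).$$

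The second quantity is the risk of an oracle who knows the true image outside the window. The Bayes risk lies between $g_r$ and $w_r$.

The first theorem reverses (2.1).

**Theorem 2.3.** *Let $0<p<q<1/2$ and $0<\varepsilon\le1$. Let $T$ and $r$ be positive integers with*

$$r\ge\frac{200\,d\,k\,T^3}{\varepsilon^2(1-2q)(q-p)} .$$

*Then for every $N$, every $k$-local class $\mathcal F$ and every $k$-Markov prior $\mu$,*

$$W_r(\mathcal F,p)\le(1+\varepsilon)\,G_r(\mathcal F,q)+e^{-T},\qquad w_r(\mu,p)\le(1+\varepsilon)\,g_r(\mu,q)+e^{-T}.$$

Very small risks are governed by the *minimal distance* $D$ of the class, that is, the least number of pixels in which two of its images differ. Put $\beta(p)=-\log\big(2\sqrt{p(1-p)}\big)$.

**Theorem 2.4.** *Let $\mathcal F$ be a $k$-local class with at least two images, and let $\hat f$ be an element of $\mathcal F$ nearest to $Y$ in Hamming distance. There is a constant $c=c(d,k,p)$ such that, if $D\ge c$,*

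$$\frac{e^{-\beta(p)D}}{c\,n}\le R(\mathcal F,p)\le\max_{f\in\mathcal F}\mathbf P\{\hat f\ne f\}\le c\,n\exp\big\{-\beta(p)D+cD^{1-1/d}\log D\big\}.$$

*The last inequality also holds for unequal flip probabilities $p_z\le p$.*

For example, the half-squares form a $1$-local class with $D=N$. Their minimax risk is therefore $\exp\{-(\beta(p)+o(1))N\}$.

**Corollary 2.5.** *Fix $d$, $k$ and $p$. Let $\mathcal F_N$ be $k$-local classes with at least two images and minimal distances $D_N$.*

(i) *The risk is at least $N^{-O(1)}$ if and only if $D_N=O(\log N)$. In this case, with $r=\lceil\log^4N\rceil$ and $\delta=(\log N)^{-1/5}$,*

$$G_r(\mathcal F_N,p)\le R(\mathcal F_N,p)\le W_r(\mathcal F_N,p)\le(1+o(1))\,G_r(\mathcal F_N,p+\delta).$$

(ii) *The risk decreases faster than every power of $N$ if and only if $D_N/\log N\to\infty$. In this case $\log R(\mathcal F_N,p)\sim-\beta(p)D_N$.*

In particular, which case occurs does not depend on the noise level.

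**Remark 2.6.** Bounds in terms of the length of the boundary are covered as follows. Let $\Phi(f)$ be a sum of real functions, each depending on a set of pixels of diameter at most $k$. A multiple of the number of boundary pixels is an example. Define $W_r^\Phi$ and $G_r^\Phi$ by subtracting $\Phi(f)$ from the risk at $f$. Under the conditions of Theorem 2.3,

$$W_r^{(1+\varepsilon)\Phi}(\mathcal F,p)\le(1+\varepsilon)\,G_r^\Phi(\mathcal F,q)+e^{-T}.$$

## 3. Planar images

Theorem 2.3 leaves room for exceptional noise levels at which the oracle is much better than every estimator. In the plane there are none. Fix $0<p_0<1/4$ and put $I=[p_0,\,1/2-p_0]$.

**Theorem 3.1.** *Let $d=2$. There is a constant $c=c(k,p_0)$ such that for all $N$, all $p\in I$, all $r\ge16$, every $k$-local class $\mathcal F$ and every $k$-Markov prior $\mu$,*

$$W_r(\mathcal F,p)-G_r(\mathcal F,p)\le\frac{c}{(\log\log r)^{1/4}},\qquad w_r(\mu,p)-g_r(\mu,p)\le\frac{c}{(\log\log r)^{1/4}}.$$

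The error here is additive. We do not know whether, in the plane, a relative bound holds without a change of the noise level.

**Corollary 3.2.** *Let $d=2$, $p,q\in I$ and $0<|p-q|\le1/16$. For every $N$ and every $k$-local class,*

$$|R(\mathcal F,p)-R(\mathcal F,q)|\le c(k,p_0)\Big(\log\log\frac1{|p-q|}\Big)^{-1/4}.$$

*The same holds for the Bayes risk of every $k$-Markov prior.*

The property in the next statement is the conditional mixing of Rebeschini and van Handel (2015). The field itself need not be mixing, and hard constraints are allowed.

**Corollary 3.3.** *Let $X$ be a stationary binary $k$-Markov field on $\mathbb Z^2$, observed in Bernoulli noise of any level $0<p<1/2$. For every finite $A\subset\mathbb Z^2$, almost surely,*

$$\lim_{r\to\infty}\mathbf P\big\{X_A=\cdot\mid Y,\,X_{\mathbb Z^2\setminus B_r(0)}\big\}=\mathbf P\{X_A=\cdot\mid Y\}.$$

## 4. Hierarchical classes in higher dimensions

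Call a class *linear* if it is a subspace of $\mathbb F_2^Q$.

**Theorem 4.1.** *Let $d\ge3$, $0<p_*<1/2$ and $\varepsilon>0$. There exist $k$ and linear $k$-local classes $\mathcal F_N$ such that*

$$\limsup_{N\to\infty}R(\mathcal F_N,p)\le\varepsilon\quad\text{for every }p<p_*,\qquad\liminf_{N\to\infty}R(\mathcal F_N,p_*)\ge p_*-\varepsilon .$$

*The same holds for the Bayes risks of the uniform priors on $\mathcal F_N$, which are $k$-Markov.*

The classes are built from nested boxes. In each box we impose slightly too few parity checks for restoration at level $p_*$. Further parities, which would suffice for restoration, are passed on to the next box. Their number must exceed the square root of the volume. In three dimensions there is room to transport that many bits, masked so that the noisy pixels do not disclose them.

**Remark 4.2.** (i) The function $G_r(\mathcal F,\cdot)$ has Lipschitz constant at most $(r+1)^d$. Hence $\limsup_N G_r(\mathcal F_N,p_*)\le\varepsilon$ for every fixed $r$. Thus Theorem 3.1 and Corollary 3.2 fail for $d\ge3$, and the change of the noise level in Theorem 2.3 cannot be omitted there.

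(ii) The constraints in our construction depend on the position. We do not claim a translation invariant example.

## 5. Proofs.

We write $Y^p$ when the noise level matters. For $p<q$ one can generate $Y^q$ from $Y^p$, so all Bayes risks are nondecreasing in the noise level. Entropy, in natural units, is denoted by $H$. We use the Euclidean norm and put $\operatorname{mse}(X\mid Z)=\mathbf E\|X-\mathbf E(X\mid Z)\|^2$.

For an integer $L$ and a shift $v\in\{0,\dots,L-1\}^d$, partition $\mathbb Z^d$ into cubes of side $L$ with corners in $v+L\mathbb Z^d$. Their nonempty intersections $C$ with $Q$ are called *cells*. The *rim* $\partial C$ consists of the pixels of $C$ within distance $k$ of the complement of its cube. For a uniform random shift, a given pixel lies in a rim with probability at most $2dk/L$. For any prior $\mu$ put

$$\gamma_{L,v}(\mu,p)=\frac1n\sum_C e\big(X_C\mid Y_C,\,X_{\partial C}\big).$$

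**Lemma 5.1.** *Let $L\le r$ and let $\mathcal F$ be $k$-local.*

(i) *$W_r(\mathcal F,p)=\max_\mu w_r(\mu,p)$, where $\mu$ runs over all priors on $\mathcal F$.*

(ii) *For $f\in\mathcal F$, the product over the cells of the sets $\{g_C: g\in\mathcal F,\ g_{\partial C}=f_{\partial C}\}$ is contained in $\mathcal F$. Moreover, $\gamma_{L,v}(\mu,p)\le G_r(\mathcal F,p)$ for every prior on $\mathcal F$.*

(iii) *If $\mu$ is $k$-Markov, then $\gamma_{L,v}(\mu,p)\le g_r(\mu,p)$.*

*Proof.* The risk is affine in the estimator, and the $r$-window estimators form a compact convex set. So (i) is the minimax theorem.

A constraint either lies in one cell or involves rim pixels only. This gives the inclusion in (ii). Let $\nu_f$ be the product over $C$ of the laws of $X_C$ given $X_{\partial C}=f_{\partial C}$. It is supported on the block product just described, so its Bayes risk is at most $G_r$. The $\mu$-average of these Bayes risks is $\gamma_{L,v}$.

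For (iii), put $C^\circ=C\setminus\partial C$. The Markov property gives

$$\mathbf E(X_z\mid Y_C,X_{\partial C})=\mathbf E(X_z\mid Y,X_{Q\setminus C^\circ}),\qquad z\in C, \tag{5.1}$$

and $C^\circ\subset B_r(z)$. $\square$

Let $\theta_z$ denote the operation of flipping pixel $z$. Put $\Lambda_z=p/(1-p)$ if $X_z=Y_z$, and $\Lambda_z=(1-p)/p$ otherwise. These variables are independent with mean one, and their two values differ by $(1-2p)/(p(1-p))$. For any function $F$,

$$\mathbf E\,F(X,\theta_zY)=\mathbf E\,\Lambda_zF(X,Y). \tag{5.2}$$

In particular, $\mathbf P\{Y=\theta_zy\}/\mathbf P\{Y=y\}=\mathbf E(\Lambda_z\mid Y=y)$. The same identity holds conditionally on any function of $X$.

**Lemma 5.2.** *Let $X$ be any random binary vector, $J$ a function of $X$, and $A$ a set of coordinates. For $0<p<q<1/2$ put*

$$\Xi=\frac{2H(J\mid Y^q)}{(1-2q)(q-p)} .$$

*Then, for $0<\eta\le1$,*

$$\operatorname{mse}(X_A\mid Y^p)\le\operatorname{mse}(X_A\mid Y^q,J)+\Xi, \tag{5.3}$$

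$$e(X_A\mid Y^p)\le(1+\eta)\,e(X_A\mid Y^q,J)+5\,\Xi/\eta. \tag{5.4}$$

*Proof.* At noise level $s$ let $m_z,\lambda_z$ be the conditional means of $X_z,\Lambda_z$ given $Y$. Let $m_z^J,\lambda_z^J$ be those given $(Y,J)$. The law $P_s$ of $(J,Y)$ satisfies

$$\partial_sP_s(j,y)=\frac1{1-2s}\sum_z\big(P_s(j,\theta_zy)-P_s(j,y)\big).$$

Therefore, by (5.2),

$$\frac{d}{ds}H(J\mid Y^s)=-\sum_{j,y}\partial_sP_s(j,y)\log P_s(j\mid y)=\frac1{1-2s}\sum_z\mathbf E\log\frac{\lambda_z}{\lambda_z^J}.$$

On the range of $\lambda_z^J$, the second derivative of $-\log$ is at least $s^2/(1-s)^2$. Furthermore, $\mathbf E(\lambda_z^J\mid Y)=\lambda_z$ and $|\lambda_z^J-\lambda_z|=\frac{1-2s}{s(1-s)}|m_z^J-m_z|$. Taylor's formula yields

$$\frac{d}{ds}H(J\mid Y^s)\ge\frac{1-2s}{2}\,\mathbf E\|m^J-m\|^2 .$$

Integrating, we find $s\in[p,q]$ with $\mathbf E\|m^J-m\|^2\le\Xi$. Orthogonality and monotonicity in the noise level give (5.3).

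At the same level $s$, estimate $X_z$ by rounding $m_z$. Given $(Y,J)$, either this decision is optimal, or it has error $\frac12+u$ instead of $\frac12-u$, where $0<u\le|m_z^J-m_z|$. Since

$$\tfrac12+u\le(1+\eta)\big(\tfrac12-u\big)+5u^2/\eta,$$

summation over $A$ gives (5.4). $\square$

*Proof of Theorem 2.3.* Let $\mu$ be an arbitrary prior. Put

$$\eta=\frac\varepsilon3,\qquad L=\Big\lceil\frac{20\,dkT^2}{\eta^2(1-2q)(q-p)}\Big\rceil,\qquad p_j=q-\frac{j(q-p)}T .$$

Then $TL\le r$. Let $\gamma$ be the average of $\gamma_{L,v}(\mu,q)$ over $v$, and let $x_j=w_{jL}(\mu,p_j)$ for $0\le j\le T$.

Fix $j<T$ and a cell $C$. Let $C'$ be the set of pixels within distance $jL$ of $C$, and put $e_z=e(X_z\mid Y^{p_j}_{B_{jL}(z)})$. With $h$ the binary entropy function, Fano's inequality gives

$$H\big(X_{\partial C}\mid Y^{p_j}_{C'}\big)\le\sum_{z\in\partial C}h(e_z).$$

Apply (5.4) to $X_{C'}$ with $A=C$, $J=X_{\partial C}$ and the levels $p_{j+1}<p_j$. Note that $C'\subset B_{(j+1)L}(z)$ for $z\in C$. Sum over the cells, average over the shifts, and use the concavity of $h$. This gives

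$$x_{j+1}\le(1+\eta)\gamma+\frac{10\,T}{\eta(1-2q)(q-p)}\cdot\frac{2dk}L\,h(x_j)\le(1+\eta)\gamma+\frac\eta T\,h(x_j).$$

Since $\max_x(h(x)-Tx)=\log(1+e^{-T})\le e^{-T}$, we obtain

$$x_{j+1}\le(1+\eta)\gamma+\eta x_j+\eta e^{-T}.$$

As $x_0\le1/2$ and $\eta\le1/3$, iteration yields

$$w_r(\mu,p)\le x_T\le(1+\varepsilon)\gamma+e^{-T}. \tag{5.5}$$

Both assertions now follow from Lemma 5.1.

For Remark 2.6, observe that the $\mu$-average of $\int\Phi\,d\nu_f$ is $\int\Phi\,d\mu$, because each term of $\Phi$ involves either one cell or rim pixels only. Hence $\gamma-\int\Phi\,d\mu\le G_r^\Phi(\mathcal F,q)$. Subtract $(1+\varepsilon)\int\Phi\,d\mu$ in (5.5) and use the minimax theorem. $\square$

*Proof of Theorem 2.4.* Put the uniform prior on two images at distance $D$. Each of the $D$ pixels in which they differ has Bayes error at least

$$\tfrac12\,\mathbf P\{\operatorname{Bin}(D,p)=\lceil D/2\rceil\}\ge c^{-1}D^{-1/2}e^{-\beta(p)D}.$$

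This gives the lower bound.

For the upper bound we combine the partition argument of Bravyi *et al.* (2010) with cluster counting as in Kovalev and Pryadko (2013). Call two pixels adjacent if their distance is at most $k$. If $f,g\in\mathcal F$, each constraint meets at most one component $S$ of $\{z:f_z\ne g_z\}$. So flipping $f$ on $S$ gives an image in $\mathcal F$. Call a connected set with this property *admissible*.

If $\hat f\ne f$, the noise has flipped at least half of some admissible set $S$. For a given $S$ this has probability at most $e^{-\beta(p)|S|}$ by Chernoff's bound, also when $p_z\le p$.

It remains to count the admissible sets of size $w\ge D$. Let $L=\lceil D^{1/d}\rceil-1$, so that cells have fewer than $D$ pixels. By Lemma 5.1(ii), two images of $\mathcal F$ which agree on all rims coincide. Thus $S$ is determined by a shift and by its intersection with the rims. For some shift this intersection has at most $m=\lfloor2dkw/L\rfloor$ points.

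List these points in the order of a walk around a spanning tree of $S$, and pad the list by repetitions to length $m$. The lengths of the increments sum to at most $2kw$. Hence the number of admissible sets of size $w$ is at most

$$L^d\,n\,e^{2kw/L}\Big(\sum_{x\in\mathbb Z^d}e^{-|x|/L}\Big)^m\le n\exp\{c\,w\,D^{-1/d}\log D\}.$$

Summation over $w\ge D$ completes the proof. $\square$

*Proof of Corollary 2.5.* The lower bound in Theorem 2.4 was proved for all $D\ge1$. Together with the upper bound it gives both equivalences and (ii). For the remaining part of (i), apply Theorem 2.3 with $q=p+\delta$, $\varepsilon=\delta$ and $T=\lceil(\log N)^{1.1}\rceil$. Here $e^{-T}=o(R(\mathcal F_N,p))$. $\square$

In the next two lemmas the constants depend only on $k$ and $p_0$. The first lemma implies that no estimator substantially beats the posterior mean, except with small probability.

**Lemma 5.3.** *Let $X$ be any random binary vector with at most $M$ coordinates, let $p\in I$, and put $m(Y)=\mathbf E(X\mid Y)$. For every vector $\varphi(Y)$ with coordinates in $[-1,1]$,*

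$$\mathbf E\,|\langle\varphi,X-m\rangle|\le cM^{7/8}.$$

*Proof.* Let $\Sigma$ be the conditional covariance matrix of $X$ given $Y$. By Bayes' formula,

$$|m_y(\theta_zY)-m_y(Y)|=\frac{|\operatorname{Cov}(X_y,\Lambda_z\mid Y)|}{\mathbf E(\Lambda_z\mid Y)}\ge(1-2p)\,|\Sigma_{yz}|.$$

On the other hand, orthogonality and (5.2) give

$$\mathbf E\|m(\theta_zY)-m(Y)\|^2=\mathbf E\|X-m(\theta_zY)\|^2-\mathbf E\|X-m(Y)\|^2=\mathbf E\,(\Lambda_z-1)\|X-m(Y)\|^2 .$$

Summing over $z$, we get

$$(1-2p)^2\,\mathbf E\sum_{y,z}\Sigma_{yz}^2\le M\,\mathbf E\Big|\sum_z(\Lambda_z-1)\Big|\le cM^{3/2}.$$

Therefore $\mathbf E\langle\varphi,X-m\rangle^2=\mathbf E\langle\varphi,\Sigma\varphi\rangle\le cM\cdot M^{3/4}$. $\square$

**Lemma 5.4.** *Let $d=2$, $p\in I$ and $16\le r\le N$. For every prior there is $L\le r$ such that the cells of side $L$ with shift $0$ satisfy*

$$\frac1n\sum_C\mathbf E\big\|\mathbf E(X_C\mid Y_C,X_{\partial C})-\mathbf E(X_C\mid Y_C)\big\|^2\le\frac c{(\log\log r)^{1/2}}. \tag{5.6}$$

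*Proof.* We may assume that $r$ is large. Let $K$ be a large integer, to be chosen below, and consider sides $\ell$ and $L=K^2\ell\le r$. Put $p'=p-K/L\ge p/2$.

Fix a cell $C$ of side $L$. We use three functions of $Y_C$:

- $m$, the posterior mean of $X_C$ for noise level $p$;
- $m'$, the posterior mean for noise level $p'$;
- $\tilde m$, the posterior mean for level $p$ computed separately in each subcell of side $\ell$.

Put $A_C=\mathbf E_p\|\tilde m-m\|^2$ and

$$\Psi=\|X_C-\tilde m\|^2-\|X_C-m'\|^2=\|\tilde m-m\|^2-\|m'-m\|^2+2\langle m'-\tilde m,X_C-m\rangle .$$

We have $\Psi\le L^2$, and Lemma 5.3 gives $\mathbf E_p\Psi_+\le A_C+cL^{7/4}$. The likelihood ratio of $(X_C,Y_C)$ at level $p'$ with respect to level $p$ has second moment

$$\Big(1+\frac{(p-p')^2}{p(1-p)}\Big)^{|C|}\le e^{2c_1K^2}.$$

By the Cauchy–Schwarz inequality,

$$\mathbf E_{p'}\|X_C-\tilde m\|^2-\operatorname{mse}(X_C\mid Y_C^{p'})=\mathbf E_{p'}\Psi\le e^{c_1K^2}L\,(A_C+cL^{7/4})^{1/2}. \tag{5.7}$$

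Each coordinate of $\tilde m$ uses at most $\ell^2$ pixels. By Pinsker's inequality, the two noise laws on these pixels are within total variation distance $c\ell(p-p')=c/K$. Hence

$$\operatorname{mse}(X_C\mid Y_C^p)\le\mathbf E_p\|X_C-\tilde m\|^2\le\mathbf E_{p'}\|X_C-\tilde m\|^2+cL^2/K. \tag{5.8}$$

Finally, the rim has at most $4kL$ pixels, so (5.3) gives

$$\operatorname{mse}(X_C\mid Y_C^{p'})\le\operatorname{mse}(X_C\mid Y_C^p,X_{\partial C})+cL^2/K. \tag{5.9}$$

Put $b_L=n^{-1}\sum_C\operatorname{mse}(X_C\mid Y_C^p)$, so that $\sum_CA_C=n(b_\ell-b_L)$. There are at most $4n/L^2$ cells. Combining (5.7)–(5.9) and summing over the cells, we bound the left side of (5.6) by

$$\frac cK+c\,e^{c_1K^2}\big(b_\ell-b_L+L^{-1/4}\big)^{1/2}. \tag{5.10}$$

Choose $K=\lfloor(\log\log r/(4c_1))^{1/2}\rfloor$ and $i_0=\lfloor\log r/(2\log K)\rfloor$. Along the sides $K^{2i}$, $i\le i_0$, the numbers $b_L\in[0,1/4]$ are nonincreasing. So for some $i_0/2<i\le i_0$ the side $L=K^{2i}$ satisfies $b_\ell-b_L\le1/i_0$. Also $L^{-1/4}\le c/i_0$. The second term of (5.10) is then at most $c(\log r)^{1/4}i_0^{-1/2}\le c/K$. $\square$

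*Proof of Theorem 3.1.* For $r\ge N$ both differences vanish. Otherwise take any prior $\mu$, and take $L$ from Lemma 5.4. The function $\min\{m,1-m\}$ has Lipschitz constant one, and $C\subset B_r(z)$ for $z\in C$. Thus (5.6) and the Cauchy–Schwarz inequality give

$$w_r(\mu,p)\le\gamma_{L,0}(\mu,p)+c(\log\log r)^{-1/4}.$$

Now apply Lemma 5.1. $\square$

*Proof of Corollary 3.2.* We may assume that $|p-q|$ is small. Coupling the noises shows that $W_r$ and $w_r$ change by at most $(2r+1)^2|p-q|$ between the two levels. Apply Theorem 3.1 at both levels with $r=\lceil|p-q|^{-1/4}\rceil$. $\square$

*Proof of Corollary 3.3.* Apply Lemma 5.4 to $X_Q$ with $N=r!$, so that all cells are complete squares. Identity (5.1) holds with $\mathbb Z^2$ in place of $Q$. For $z\in C$,

$$\sigma(Y_C)\subset\sigma(Y)\subset\sigma\big(Y,X_{\mathbb Z^2\setminus B_r(z)}\big)\subset\sigma\big(Y,X_{\mathbb Z^2\setminus C^\circ}\big).$$

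Orthogonality, stationarity and backward martingale convergence now prove the assertion for single pixels.

For general $A$, let $\pi$ be the conditional law of $X_A$ given $Y_{\mathbb Z^2\setminus A}$. Let $\pi'$ be the almost sure limit of its conditional laws given, in addition, $X_{\mathbb Z^2\setminus B_r(0)}$. The two sides of the assertion are the Bayes updates of $\pi'$ and $\pi$ by $Y_A$. We have just shown that these updates have the same means.

Given $X$ and $Y_{\mathbb Z^2\setminus A}$, every value of $Y_A$ has probability at least $p^{|A|}$. So almost surely the means agree for *all* values $y$ of $Y_A$. By the identity following (5.2), the laws of the noisy pattern under $\pi$ and under $\pi'$ have the same ratios of probabilities at $\theta_zy$ and $y$, for all $y$ and $z\in A$. Hence these laws coincide. The noise kernel is invertible for $p\ne1/2$, and therefore $\pi=\pi'$. $\square$

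*Proof of Theorem 4.1.* It suffices to treat $d=3$, since in higher dimensions we can take products over three-dimensional slices. The construction uses four classical devices: compression by random parities (Slepian and Wolf 1973), the leftover hash argument (Impagliazzo *et al.* 1989), additive masking (Ishai *et al.* 2003), and the embedding of networks in space (Kolmogorov and Barzdin 1967).

Bits are added in $\mathbb F_2$. Constants $c$ and $O(\cdot)$ depend only on $p_*$, and $j_0$ is a sufficiently large integer. Until Step 6 the noise level is $p_*$.

*Step 1. The equations.* A system of level $j_0-1$ is a single free *message pixel*. Its output is the pixel itself, of length $t_{j_0-1}=1$. A system of level $j\ge j_0$ contains $M_j$ copies of the preceding system, where

$$M_{j_0}=\varkappa^3\,2^{j_0(j_0+1)/2},\qquad M_j=2^j\quad(j>j_0).$$

The constant $\varkappa$ is fixed in Step 3. Thus there are $n_j=\varkappa^32^{j(j+1)/2}$ message pixels. Put

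$$\tau_j=\lceil M_j^{0.55}\rceil\,t_{j-1},\qquad t_j=6\tau_j .$$

For large $j_0$ we have $t_j\le n_j^{0.6}$.

Let $\mathbf u$ be the concatenation of the outputs of the $M_j$ copies. In Step 5 we choose $s_j\le M_jt_{j-1}$ and a Toeplitz matrix with $s_j+t_j$ rows. Let $V$ consist of its first $s_j$ rows and $U$ of the others. The system of level $j$ imposes $V\mathbf u=0$ and has output $U\mathbf u$.

At level $j_0$ we introduce one *hidden variable* for each output bit. At levels $j>j_0$ we compute $V\mathbf u$ and $U\mathbf u$ by a circuit. By Cantor and Kaltofen (1991), polynomials of degree less than $m$ over $\mathbb F_2$ can be multiplied by a bilinear algorithm with $O(m\log m\log\log m)$ operations. Fixing one factor gives a circuit of additions for a Toeplitz matrix. So $2^{0.3j^2+O(j)}$ addition and copy gates suffice, each with at most two incoming and two outgoing edges. We arrange that each input feeds one copy gate and that distinct results occur at distinct gates.

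In Step 3 every edge is drawn as a lattice path, called a wire, and an *output wire* is attached to each gate computing a bit of $U\mathbf u$. Introduce a hidden variable of level $j$ for each gate and for each step of each wire. The ends of the output wires are the output variables. The *equations of level $j$* express the action of the gates, the equality of successive variables along the wires, and $V\mathbf u=0$.

Each such equation has the form $\sum_{a\in E}a=0$ with $|E|\le3$. Each variable occurs in an absolutely bounded number of them. All hidden variables are linear functions of the message.

*Step 2. Masking.* The hidden variables are not pixels. For a variable $a$ of level $j$, put $a_0=a$, introduce free *masks* $a_1,\dots,a_{2^j-1}$, and put $a_i=0$ for $i\ge2^j$. The *displayed bits* of level $j$ are

$$\sigma(a,i)=a_i+a_{i+1}\quad(0\le i<2^j),\qquad\rho(E,i)=\sum_{a\in E}a_i\quad(0<i<2^j),$$

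for the variables $a$ and equations $E$ of level $j$. At level $j_0$ there are only bits $\sigma$. For indices outside the stated ranges these symbols mean zero. Each equation $E$ of level $j$ is replaced by the constraints

$$\rho(E,i)+\rho(E,i+1)=\sum_{a\in E}\sigma(a,i),\qquad0\le i<2^j. \tag{5.11}$$

Conversely, a solution of (5.11) determines the variables and masks by $a_i=\sum_{l\ge i}\sigma(a,l)$, and these variables satisfy $E$. The relations of level $j_0$ are imposed directly on the message pixels and the sums $\sum_i\sigma(a,i)$.

Finally, represent each displayed bit as the sum of $b$ pixels of its own, which are otherwise free. We obtain a linear class $\mathcal L_j$. Under its uniform law, the masks are independent fair bits, independent of the message.

Call two displayed bits *neighbors* if they contain a common mask. The degrees of this graph are at most an absolute constant $\Delta$. Fix $b$ so large that

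$$e\Delta(1-2p_*)^b\le1/2. \tag{5.12}$$

*Step 3. The layout.* We first place the bits at sites of $\mathbb Z^3$. Number the axes modulo $3$. All boxes are half-open.

Start with a box of message sites whose side along axis $\nu$ is the product of the numbers $2^i$ with $1\le i\le j_0$, $i\equiv\nu$. For $j>j_0$, start instead with a row of $2^j$ boxes of level $j-1$ along axis $j$. In both cases the box of level $j$ is obtained by attaching, to the whole upper face normal to axis $j+1$, a *slab* of thickness

$$T_j=2^{\lceil0.16j^2\rceil}.$$

All sides of the box are $2^{j^2/6+O(j)}$. They are divisible by $2^{j+2}$, because each side is multiplied by $2^j$ at every third level and otherwise changes only by the addition of some $T_j$. Since $0.16<1/6$, the fraction of the volume occupied by all slabs tends to zero as $j_0\to\infty$, uniformly in $j$.

In slab $j$ use coordinates along the axes $j,j+1,j+2$, measured from its lower corner in units of $2^j$. Call the second direction vertical. Put $m_j=2^{\lceil0.155j^2\rceil}$, and place the gates at distinct points

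$$(2x,2y,2y),\qquad0\le x,y<m_j .$$

Run each output wire in the third direction to the last integer point of the slab. These wires are longer than $2^j$ sites. They lie on distinct lines, which are vertical grid lines for level $j+1$. At level $j_0$, simply put the output variables at such end points.

An edge from a vertex $(x,\cdot,z)$ to a gate $(x',\cdot,z')$ is drawn vertically to some integer height $y$ in the slab, then to $(x',y,z)$, then to $(x',y,z')$, and then vertically to the gate. Choose $y$ different from the heights of all earlier edges with the same $z$ or the same $x'$. This excludes at most $4(2m_j+2^jm_{j-1})<T_j2^{-j}$ heights, so the choice is possible.

Each horizontal grid line now carries at most one edge and one output wire. Each vertical line contains at most one gate and one input. Hence an absolutely bounded number of variables of level $j$ occupy any site. Locate each equation at one of its variables of level $j$.

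Return to the original units. If a variable or equation is located at $z$, put its displayed bit of index $i$ at $z+(i,i,i)$. At level $j$, at least two coordinates of $z$ are divisible by $2^j$. So the new site determines both $i$ and $z$. It lies in slab $j$ or in a copy of slab $j-1$. Thus each site receives an absolutely bounded number of bits, and the constraints (5.11) have bounded diameter.

Replace every site by a cube of $\varkappa^3$ pixels, with $\varkappa$ large enough to provide $b$ pixels for each bit. All pixels of message sites are message pixels. Unused pixels are set to zero. The remaining constraints lie within boxes of level $j_0$. Hence all the classes $\mathcal L_j$ are $k$-local with a single $k=k(p_*,j_0)$.

*Step 4. The displayed bits of level $j$ are almost useless.* Take the uniform law on $\mathcal L_j$. Let $\mathbf Y$ denote the observations of the message pixels and of the displayed bits of levels below $j$. We claim that, for every message, the full observation can be simulated from $\mathbf Y$ with total variation error at most $2^{-j}$.

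The noise can be generated by replacing each pixel, with probability $2p_*$, by a fair bit. Call a displayed bit *open* if none of its $b$ pixels is replaced. The observed pixels of a closed bit are fair and independent of everything else. Those of an open bit are uniform subject to having the right sum.

Let $\mathcal K$ be the union of the open clusters which contain a bit of level $j$. There are $2^{O(j^2)}$ bits of that level, and a given bit lies in at most $(e\Delta)^m$ connected sets of size $m$. By (5.12), with probability at least $1-2^{-j}$ all clusters in $\mathcal K$ have fewer than $2^{j-1}$ bits.

Consider one such small cluster. It cannot traverse an output wire of level $j-1$, so it involves only variables of levels $j$ and $j-1$. Moreover, for some $0\le i^*<2^{j-1}$ it contains no bit $\sigma(a,i^*)$. For a fixed message, replace $a_i$ by $a_i+a$ for all $0\le i\le i^*$. This preserves the law of the masks and turns every $a_0$ into zero. It changes no bit $\sigma$ of the cluster. It changes no bit $\rho$ either, since $\sum_{a\in E}a=0$. So the law of the bits of the cluster does not depend on the message.

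Different clusters involve disjoint sets of masks. None of these masks occurs in a bit outside $\mathcal K$ and its neighbors. Furthermore, the event that $\mathcal K$ equals a given set concerns only the states of that set, of its neighbors, and of the bits of level $j$.

The simulation is therefore as follows. Draw $\mathcal K$ from its law, and generate its observations as for the zero message. Use fair pixels for its neighbors and for the other bits of level $j$. Keep $\mathbf Y$ everywhere else. Conditionally on any $\mathcal K$ with small clusters, the result has exactly the right law. This proves the claim.

*Step 5. The choice of the matrices.* Under the uniform law on $\mathcal L_j$, let $\alpha_j$ be the average Bayes error of the message pixels. Let $\alpha_j^*$ be the same quantity when the output is also revealed. Thus $\alpha_{j_0-1}=p_*$ and $\alpha^*_{j_0-1}=0$. We choose the matrices successively so that

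$$\alpha_j\ge\alpha_{j-1}-cM_j^{-0.1}-2^{-j},\qquad\alpha_j^*\le\alpha_{j-1}^*+cM_j^{-0.1}. \tag{5.13}$$

Write $M=M_j$, $t=t_{j-1}$ and $\tau=\tau_j$. Let $F_1,\dots,F_M$ be independent and uniform on $\mathcal L_{j-1}$, with outputs $u_i$ and observations $Y^{(i)}$. Put $\mathbf Y=(Y^{(1)},\dots,Y^{(M)})$.

In $\mathcal L_j$ these images are conditioned on $V\mathbf u=0$. By linearity, translation identifies the estimation problems belonging to the different possible values of $V\mathbf u$. So, in computing Bayes errors, we may keep the $F_i$ independent and treat $V\mathbf u$ as observed.

Put $\iota_i=-\log_2\mathbf P(u_i\mid Y^{(i)})$ and $\bar\iota=\mathbf E\,\iota_i\le t$. Since $\mathbf P\{\iota_i>t+x\}\le2^{-x}$, we have $\mathbf E\,\iota_i^2\le16t^2$. By Chebyshev's inequality, a sum of at most $M$ of these variables deviates from its mean by more than $\tau$ with probability at most $16M^{-0.1}$. Set

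$$s=s_j=\max\{0,\lfloor M\bar\iota\rfloor-3\tau\},$$

and draw the Toeplitz matrix uniformly. It maps each fixed nonzero vector to a uniform vector, because the coordinates of the image depend triangularly on the diagonals.

First suppose that $U\mathbf u$ is revealed. Given $\mathbf Y$, list the values of $\mathbf u$ whose conditional probability is at least $2^{-M\bar\iota-\tau}$. The list has at most $2^{M\bar\iota+\tau}$ entries. It contains the true value with probability at least $1-16M^{-0.1}$. The probability that another entry has the same image under the matrix is at most $2^{M\bar\iota+\tau-s-t_j}\le2^{1-2\tau}$. So $\mathbf u$ can be recovered from $(\mathbf Y,V\mathbf u,U\mathbf u)$ with an error probability $\delta_0$ whose mean over the matrix is at most $cM^{-0.1}$. It follows that $\alpha_j^*\le\alpha^*_{j-1}+\delta_0$.

Next fix $i$. Let $\delta_i$ be the total variation distance between the law of $(F_i,\mathbf Y,V\mathbf u)$ and the law obtained when $V\mathbf u$ is replaced by an independent uniform vector. If $s=0$, then $\delta_i=0$.

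Otherwise, remove from the conditional law of $\mathbf u$ given $(F_i,\mathbf Y)$ all atoms larger than $2^{-M\bar\iota+2\tau}$. Since $\bar\iota\le\tau$, the expected mass removed is at most $16M^{-0.1}$. Let $\nu$ be the remaining measure and $|\nu|$ its mass. Two distinct vectors have the same image under $V$ with probability $2^{-s}$. Hence

$$\mathbf E_V\sum_{y\in\mathbb F_2^s}\big|\nu\{V\mathbf u=y\}-2^{-s}|\nu|\big|\le\Big(2^s\sum_{\mathbf u}\nu(\mathbf u)^2\Big)^{1/2}\le2^{-\tau/2}.$$

So the mean of $\delta_i$ is also at most $cM^{-0.1}$. Observing $V\mathbf u$ lowers the Bayes error of a pixel of $F_i$ by at most $\delta_i$. Together with Step 4 this gives

$$\alpha_j\ge\alpha_{j-1}-M^{-1}\sum_{i=1}^M\delta_i-2^{-j}.$$

Some matrix satisfies $\delta_0+M^{-1}\sum_{i\ge1}\delta_i\le cM^{-0.1}$. This proves (5.13).

*Step 6. Conclusion.* The errors in (5.13) are summable. Fix $j_0$ so large that, for all $j$, we have $\alpha_j\ge p_*-\varepsilon/4$ and $\alpha_j^*\le\varepsilon/4$, and the slabs occupy at most a fraction $\varepsilon/4$ of the box.

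Let $j=j(N)\to\infty$ so slowly that disjoint boxes of level $j$ fill a fraction $1-o(1)$ of $Q$. Let $\mathcal F_N$ be the product of the corresponding copies of $\mathcal L_j$, with zeros elsewhere.

For a linear class the minimax risk equals the Bayes risk of the uniform prior. Indeed, averaging a Bayes estimator over the translations by elements of the class gives a Bayes estimator of constant risk. Therefore

$$R(\mathcal F_N,p_*)\ge(1-\varepsilon/4-o(1))\,\alpha_j\ge p_*-\varepsilon/2-o(1).$$

Finally, fix $p<p_*$ and let $J$ be the collection of the outputs of the boxes. Then $H(J)\le n\,t_j/n_j=o(n)$. Inequality (5.4), with $q=p_*$ and $\eta=1$, gives

$$R(\mathcal F_N,p)\le2(\alpha_j^*+\varepsilon/4)+o(1)\le\varepsilon+o(1).\qquad\square$$
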